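# Wave-Informed Matrix Factorization with Several Wavenumbers: Lower Bounds for Semidefinite Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave-informed matrix factorization can be solved to global optimality because each component has one unknown wavenumber, which can be found by a line search. Here we consider components with $m$ wavenumbers, as arise on a transmission line with $m$ segments or on an $m$-dimensional grid. Placing the wavenumbers on a grid gives a semidefinite formulation of the regularizer with relative error $\epsilon$ and size of order $\epsilon^{-m/2}$. We prove that, for $m\ge33$, any fixed penalty weight and sufficiently many samples in space and time, every such formulation has size at least a constant times $\epsilon^{-(m-32)/48}$. For large $m$, the grid is therefore optimal among semidefinite formulations up to a constant factor in the exponent. Under the same sampling assumption, the size must diverge as $\epsilon\to0$ for every $m\ge2$, whereas one wavenumber admits an exact formulation. The proof also gives a lower bound polynomial in $1/\epsilon$ for approximating the separable quantum states in certain fixed dimensions.

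---

Physical laws are often built into a learned representation by penalizing the residual of a differential equation. When the coefficients of that equation are unknown, they must be learned too, and they add a second source of non-convexity. For matrix factorization, this difficulty is concentrated in the polar problem, which both certifies optimality and supplies new components [3, 4]. Tetali, Harley and Haeffele [1, 2] showed that, for the one-dimensional wave equation, the polar problem reduces to a search over one wavenumber. They proposed other linear equations and higher dimensions as future work.

However, the natural extensions have several unknown coefficients per component. This is already true of the transmission lines studied in [1], where a mode of the whole line has a different wavenumber in each material. A search over all of these wavenumbers quickly becomes expensive, so one would like to absorb it into a compact convex program. There is reason to hope for this. Searches over one frequency can often be replaced by a linear matrix inequality [5], and auxiliary variables can reduce the size of an approximation from a power of $1/\epsilon$ to its logarithm [6].

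**Paper Contributions and Related Work.** We show that no semidefinite formulation achieves such a reduction once there are sufficiently many wavenumbers and samples. The required size is a power of $1/\epsilon$ whose exponent grows linearly in the number of wavenumbers.

The closest earlier results are those of Scheiderer [7] and Fawzi [8]. They proved that, outside a few exceptional cases, cones of nonnegative polynomials and sets of separable states have no exact semidefinite formulation. Their theorems give no rate for approximate formulations. We use their idea of shrinking a nonnegative polynomial that is not a sum of squares, and our qualitative result for $m\ge2$ follows their argument.

Quantitative bounds on semidefinite size were proved by Lee, Raghavendra and Steurer [9], with later bounds for separable states [10, 11] and recent exponential bounds for combinatorial problems [12–14]. Those bounds grow with the dimension of the problem. Ours grows with the accuracy while the convex body stays fixed. To our knowledge, it is the first lower bound polynomial in $1/\epsilon$ for a fixed convex semialgebraic body. The proof averages each side of a semidefinite factorization until it is nearly a polynomial in one variable, an idea that goes back to Razborov [15] in communication complexity. Giving the two sides different variables then lets us apply the Fejér–Riesz theorem to each separately.

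## 1 A Model for Factorization with Several Wavenumbers

**Problem Formulation.** Consider data with $n$ spatial samples and $T$ temporal samples. Let $L$ be the tridiagonal second-difference matrix of [1], with diagonal entries $-2$ and neighboring entries $1$. For $\gamma>0$ and squared wavenumbers $\kappa\in[0,4]^m$, define
$$Q(d,\kappa)=\|d\|^2+\gamma\sum_{j=1}^m\|E_j(L_j+\kappa_jI)d\|^2 .$$
We treat two models together.

- **Segmented line.** The sites form $m$ consecutive segments, $L_j=L$, and $E_j$ is the coordinate projection onto segment $j$. The sum is the squared Helmholtz residual for a piecewise constant wavenumber.
- **Rectangular grid.** The sites form an $m$-dimensional box, $E_j=I$, and $L_j$ applies $L$ along axis $j$. The residuals are those given by separation of variables.

For $m=1$ both are the model of [1]. Write $n_0$ for the number of sites in the shortest segment or side. Minimizing over factorizations of any length gives the norm
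$$\Omega(Y)=\inf\Big\{\tfrac12\sum_i\big(\|x_i\|^2+Q(d_i,\kappa^{(i)})\big):\ Y=\sum_i d_ix_i^\top\Big\}.$$
The factorization problem with data $Y_0$ has the same optimal value as $\min_Y\frac12\|Y_0-Y\|_F^2+\lambda\Omega(Y)$.

A *semidefinite formulation of size $r$* of a set expresses it as a linear image of an affine slice of the cone of real $r\times r$ positive semidefinite (PSD) matrices. Its coefficients may be arbitrary real numbers. With $\mathcal B=\{Y:\Omega(Y)\le1\}$, let $r(\epsilon)$ be the least size of a formulation of any set $\mathcal K$ satisfying
$$\mathcal B\subseteq\mathcal K\subseteq(1+\epsilon)\mathcal B .$$
Throughout, $\Lambda=m(2+\gamma+1/\gamma)$, and $C$ denotes an absolute constant that may change between occurrences.

## 2 Model Optimization and Its Limits

We first record what can be achieved. The exact formulation below is of the Kalman–Yakubovich–Popov type developed in [5], and is included for comparison.

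**Proposition 1.** *If $m=1$, then $r(0)\le3n+T+1$. For every $m$ and $0<\epsilon\le1$,*
$$r(\epsilon)\le(n+T)\big(2+2\sqrt{m\gamma/\epsilon}\big)^m+1 .$$

Our main result shows that exactness is special to one wavenumber, and that the exponent must grow linearly in $m$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in both models, for every $\gamma>0$, whenever $n_0\ge\Lambda^C$ and $T\ge(m+1)^3$.*

1. *If $m\ge33$, then for all $0<\epsilon\le1$,*
$$r(\epsilon)\ge(\Lambda^C\epsilon)^{-(m-32)/48}.$$
2. *If $m\ge2$, then $r(\epsilon)\to\infty$ as $\epsilon\to0$. In particular, $\mathcal B$ has no exact semidefinite formulation.*

The proof uses a perturbation of the biquadratic form of Choi and Lam [16]. For $p,q\in\mathbb R^3$, with indices modulo 3, put
$$F(p,q)=\sum_{i=1}^3(2p_i^2+p_{i-1}^2)q_i^2-(p^\top q)^2+\mu\|p\|^2\|q\|^2,$$
$$f_\delta(z_1,z_2)=F\big((\delta,z_1,z_2),\ (z_1z_2,\delta z_2,\delta z_1)\big).$$
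The absolute constants $\mu>0$ here and $c_0>0$ below are fixed in Lemma 1. Note that $f_\delta(z)$ is homogeneous of degree 6 in $(\delta,z)$.

We say that a kernel $K(\alpha,\beta)$ has a *factorization of size $r$ and error $\eta$* if there are $r\times r$ PSD matrices with $|\langle A(\alpha),B(\beta)\rangle-K(\alpha,\beta)|\le\eta$ for all $\alpha,\beta$. No regularity of $A$ or $B$ is assumed.

**Theorem 2.** *Let $s\ge1$ be an integer, $\ell=2s+2$ and $0<\delta\le1$. For $(t',a',b')$ and $(t,a,b)$ in $[-1,1]\times[-1,1]^\ell\times[-1,1]^\ell$, consider the kernel*
$$f_\delta\big(t-a^\top b',\ t'-a'^\top b\big).$$
*Every factorization with error $c_0\delta^6$ has size $r\ge\delta^6(Cs^4\delta)^{-s}$.*

The wave model contains all of these kernels, up to a small error.

**Proposition 2.** *Suppose $n_0\ge\Lambda^C$, $T\ge(m+1)^3$ and $0<\epsilon\le1$. Let $z$ range over affine maps $\mathbb R^m\to\mathbb R^2$ with coefficients in $[-1,1]$, let $0<\delta\le1$, and let $y\in[-1,1]^m$. Then the kernel*
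$$K_m\big((z,\delta),y\big)=f_\delta(z(y))$$
*has a factorization of size $r(\epsilon)+1$ and error $\Lambda^C\sqrt\epsilon$.*

Theorem 2 also gives a quantitative form of the theorem of [8] in the following dimensions.

**Corollary 1.** *Let $m\ge33$. Suppose $\mathcal K$ contains the separable states on $\mathbb C^{m+1}\otimes\mathbb C^{(m+1)^2}$, and each point of $\mathcal K$ is within $\epsilon$ of a separable state in trace norm. Then every semidefinite formulation of $\mathcal K$ has size at least $(m^C\epsilon)^{-(m-32)/24}$.*

The proofs are given in Section 4.

## 3 Results & Discussions

**Multi-Segment Transmission Lines.** For a fixed line satisfying part 1 of Theorem 1, no formulation has size polynomial in $\log(1/\epsilon)$. If instead $m$ grows with $\gamma$ fixed, both $n$ and $T$ can be polynomial in $m$. A suitable inverse-polynomial accuracy then requires size exponential in $m$.

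**Optimality Certificates.** The stopping rule of [1] tests membership in the polar ball $\mathcal B^\circ$. Our proof uses only a factorization of $1+\epsilon-\langle Z,Y\rangle$ on $\mathcal B^\circ\times\mathcal B$. An approximation of either ball supplies one, so Theorem 1 also holds for $\mathcal B^\circ$.

**Conclusions.** With sufficiently many samples, an exact semidefinite formulation exists if and only if there is one wavenumber. For large $m$, the best approximate formulation has size $\epsilon^{-\Theta(m)}$ as $\epsilon\to0$. These bounds are unconditional, but they concern semidefinite size and do not bound the running time of arbitrary algorithms. We have not determined the constant in the exponent, and for $2\le m\le32$ we prove divergence without a rate.

## 4 Supplementary Material

### 4.1 Formulation Details

**Proof of Proposition 1.** For $m=1$, we claim that $2\Omega(Y)$ is the minimum of
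$$\operatorname{tr}\Sigma+\operatorname{tr}P_0+\gamma\operatorname{tr}(L^2P_0+2LP_1+P_2)$$
over symmetric $P_0,P_1,P_2,\Sigma$ satisfying
$$\begin{pmatrix}P_0&Y\\Y^\top&\Sigma\end{pmatrix}\succeq0,\qquad\begin{pmatrix}P_0&P_1\\P_1&P_2\end{pmatrix}\succeq0 .$$
The sublevel sets are compact, so the minimum is attained. Every factorization gives a feasible point of the same cost, with $P_k=\sum_i(\kappa^{(i)})^kd_id_i^\top$ and $\Sigma=\sum_ix_ix_i^\top$.

Conversely, write $P_0=DD^\top$ with $D$ of full column rank. Schur complements give $Y=DX^\top$, $\Sigma\succeq XX^\top$, $P_1=D\Delta D^\top$ and $P_2\succeq D\Delta^2D^\top$, for some $X$ and some symmetric $\Delta$. Rotate the columns of $D$ and $X$ together to make $\Delta$ diagonal. This gives a factorization of no greater cost with real parameters $\kappa^{(i)}$. Replacing each parameter by its optimal value $-d_i^\top Ld_i/\|d_i\|^2\in[0,4]$ proves the claim. One further scalar inequality describes $\mathcal B$.

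For general $m$, restrict each $\kappa_j$ to a uniform grid containing $0$ and $4$, with spacing $\tau\le2\sqrt{\epsilon/(m\gamma)}$ and at most $2+2\sqrt{m\gamma/\epsilon}$ points. For fixed $d$, each coordinate of an optimal $\kappa$ is an endpoint or a stationary point of a quadratic. Rounding therefore increases $Q$ by at most $m\gamma\tau^2\|d\|^2/4\le\epsilon Q$. The resulting norm $\Omega'$ satisfies $\Omega\le\Omega'\le(1+\epsilon)\Omega$.

Take $\mathcal K=\{\Omega'\le1+\epsilon\}$. At each grid point, collect the outer products of the stacked vectors $(d_i,x_i)$ in one PSD block of size $n+T$. Both $Y$ and the cost are linear in these blocks, which gives the stated size. ∎

### 4.2 Proofs

We begin with three lemmas.

**Lemma 1.** *The constants $\mu,c_0\in(0,1)$ can be chosen so that:*

1. *$F(p,q)\ge\mu\|p\|^2\|q\|^2$ for all $p,q$.*
2. *No $C^4$ map $H$ from $[-1,1]^2$ to a Euclidean space of any dimension has both $\big|\|H\|^2-f_1\big|\le3c_0$ everywhere and all fourth-order partial derivatives bounded in norm by $c_0$.*

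*Proof.* For part 1, we may assume by continuity that all $p_i\ne0$. Put $t_i=p_{i-1}^2/p_i^2$. By Cauchy–Schwarz it suffices to show $\sum_i1/(2+t_i)\le1$. Since $t_1t_2t_3=1$, this is equivalent to $t_1t_2+t_2t_3+t_3t_1\ge3$, which follows from the AM–GM inequality.

For $\mu=0$ we have $f_1=z_1^2z_2^4+z_2^2+z_1^4-3z_1^2z_2^2$. By its Newton polygon, a representation as a sum of squares could use only the monomials $z_1z_2^2,\ z_2,\ z_1^2,\ z_1z_2$. The coefficient of $z_1^2z_2^2$ would then be nonnegative, so there is no such representation. The cone of sums of squares of cubics is closed, so we can fix $\mu>0$ with $f_1$ still outside it.

If $H$ satisfied both conditions of part 2, its cubic Taylor polynomial $H_3$ at the origin would be within $c_0$ of $H$. Then $\|H_3\|^2$ would be a sum of squares of cubics within $Cc_0$ of $f_1$ on the square. This is impossible for small $c_0$. ∎

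The next two lemmas are standard; see [17] and [18, 9], respectively.

**Lemma 2.** *If $\mathcal K$ has a formulation of size $r$, then the kernel $\phi(Y)$, for $Y\in\mathcal K$ and affine $\phi$ nonnegative on $\mathcal K$, has an exact factorization of size $r+1$.*

*Proof.* Restrict to the smallest face of the PSD cone containing the slice, so that the slice contains a positive definite point. By semidefinite duality, the pullback of $\phi$ to the slice is $X\mapsto\langle A,X\rangle+c$ for some $A\succeq0$ and $c\ge0$. Use the factors $\operatorname{diag}(A,c)$ and $\operatorname{diag}(X,1)$, where $X$ is any preimage of $Y$. ∎

**Lemma 3.** *Suppose two families of $r\times r$ PSD matrices satisfy $\langle A,B\rangle\le\beta$ for all pairs. They can be replaced by PSD families of the same size and with the same inner products, such that $\operatorname{tr}A\le r$ and $\operatorname{tr}B\le\beta$.*

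*Proof.* By repeatedly compressing to a subspace, assume that the ranges of each family span the whole space. Some finite sum of the $B$'s is then positive definite, so the $A$'s are bounded. Let $A_*\succ0$ maximize the determinant over their closed convex hull. First-order optimality gives $\operatorname{tr}(A_*^{-1}A)\le r$, and also $\langle A_*,B\rangle\le\beta$. Use $A_*^{-1/2}AA_*^{-1/2}$ and $A_*^{1/2}BA_*^{1/2}$, padded with zeros. ∎

We also use two classical facts.

- **Matrix Fejér–Riesz theorem [19].** A matrix trigonometric polynomial of degree at most $s$ in one variable that is everywhere PSD equals $UU^*$, for a matrix trigonometric polynomial $U$ of degree at most $s$.
- **Bernstein's inequality.** Differentiating a trigonometric polynomial of degree at most $s$, with values in a normed space, increases its supremum norm by at most a factor $s$.

**Proof of Theorem 2.** Matrix norms in this proof are Frobenius norms. Restrict both arguments to
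$$[-\tfrac12,\tfrac12)\times[0,1]^\ell\times[0,1/(5\ell)]^\ell,$$
where the kernel is uniformly continuous and bounded by an absolute constant. Replacing $A$ and $B$ by step functions on a fine partition makes them measurable, with error at most $2c_0\delta^6$. By Lemma 3, assume $\operatorname{tr}A\le r$ and $\operatorname{tr}B\le C$. Extend both with period 1 in the first coordinate.

*Step 1: averaging.* For fixed $b,b'$, define
$$\bar B(z_1)=\int_{[0,1]^\ell}B(z_1+a^\top b',a,b)\,da,\qquad
\bar A(z_2)=\int_{[0,1]^\ell}A(z_2+a'^\top b,a',b')\,da'.$$
These are PSD and obey the same trace bounds. For $|z_1|,|z_2|\le1/4$, the first arguments stay in $[-\frac12,\frac12)$, and the kernel equals $f_\delta(z_1,z_2)$ for all $a,a'$. Hence
$$|\langle\bar A(z_2),\bar B(z_1)\rangle-f_\delta(z_1,z_2)|\le2c_0\delta^6. \tag{1}$$

*Step 2: smoothness.* Choose $b,b'$ independently and uniformly. Let hats denote Fourier coefficients in the first coordinate. Then
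$$\widehat{\bar B}(\xi)=\int e^{2\pi i\xi a^\top b'}\,\widehat B(\xi,a,b)\,da .$$
For $\xi\ne0$, the vector $\xi b'$ has density at most $(5\ell/|\xi|)^\ell$. Plancherel's theorem on $\mathbb R^\ell$ gives
$$\mathbb E_{b'}\|\widehat{\bar B}(\xi)\|^2\le(5\ell/|\xi|)^\ell\int\|\widehat B(\xi,a,b)\|^2\,da .$$
Multiply by $|\xi|^\ell$, sum using Parseval's identity, and argue symmetrically for $A$. By Markov's inequality we can fix $b,b'$ so that both
$$\sum_\xi|\xi|^\ell\|\widehat{\bar B}(\xi)\|^2\le C(5\ell)^\ell,\qquad
\sum_\xi|\xi|^\ell\|\widehat{\bar A}(\xi)\|^2\le Cr^2(5\ell)^\ell .$$
Since $\ell=2s+2$, Cauchy–Schwarz gives $\sum_\xi|\xi|^s\|\widehat{\bar B}(\xi)\|\le C(5\ell)^{s+1}\le C^ss!$. Thus $\bar B$ agrees almost everywhere with an $s$ times continuously differentiable function whose $s$th derivative is bounded by $C^ss!$. The same holds for $\bar A$, with an extra factor $r$. We use these representatives. Positivity, the trace bounds and (1) persist by continuity.

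*Step 3: positive polynomials.* Put $\rho=C_1s^4\delta$, where the absolute constant $C_1\ge2$ is chosen in Step 4. If $\rho>1/4$, the theorem is trivial once $C\ge4C_1$, so assume $\rho\le1/4$.

On $[-\rho,\rho]$, the Taylor polynomials of degree $s-1$ of $\bar B$ and $\bar A$ have errors at most $\eta$ and $r\eta$, where $\eta=(C\rho)^s$. Adding $\eta I$ and $r\eta I$ gives polynomials $B_1,A_1$ such that, on this interval,
$$0\preceq B_1-\bar B\preceq2\eta I,\qquad0\preceq A_1-\bar A\preceq2r\eta I .$$
The inner product in (1) changes by at most $Cr\eta+4r^2\eta^2$. Suppose, for a contradiction, that $r\eta\le c_1\delta^6$ for a sufficiently small absolute constant $c_1$. Then
$$|\langle A_1(z_2),B_1(z_1)\rangle-f_\delta(z_1,z_2)|\le3c_0\delta^6\quad\text{on }[-\rho,\rho]^2. \tag{2}$$

*Step 4: square roots.* By the Fejér–Riesz theorem,
$$B_1(\rho\sin\varphi)=U_B(\varphi)U_B(\varphi)^*,\qquad A_1(\rho\sin\varphi)=U_A(\varphi)U_A(\varphi)^* .$$
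The matrix $\Phi(\varphi_1,\varphi_2)=U_A(\varphi_2)^*U_B(\varphi_1)$ has degree at most $s$ in each variable, and
$$\|\Phi\|^2=\langle A_1(\rho\sin\varphi_2),B_1(\rho\sin\varphi_1)\rangle\le C\rho^6$$
by (2) and homogeneity. Bernstein's inequality bounds all derivatives of $\Phi$ of order at most four by $Cs^4\rho^3$. This bound does not depend on $r$.

Let $\tau=\delta/\rho\le1/2$, and define on $[-1,1]^2$
$$H(z)=\delta^{-3}\,\Phi(\arcsin\tau z_1,\arcsin\tau z_2).$$
By (2), $\big|\|H\|^2-f_1\big|\le3c_0$. The fourth derivatives of $H$ are bounded by
$$Cs^4\rho^3\tau^4\delta^{-3}=Cs^4\tau=C/C_1 .$$
For large $C_1$ this contradicts Lemma 1. Therefore $r(C\rho)^s>c_1\delta^6$, which gives the theorem after adjusting $C$. ∎

**Proof of Proposition 2.** We first split the regularizer into a fixed quadratic form and a nonnegative remainder. The remainder will force certain coordinates of $d$ to be close to a tensor product.

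*Step 1: wave packets.* Let $J=L+2I$ and $g=\lceil2400\Lambda^2\rceil$. In the center of a window of $2g+5$ consecutive sites, place the coefficient sequence of $(1-X^2)^g$, normalized to a unit vector $v_0$. Write $Jv_0=\alpha v_1$ with $\alpha>0$ and $\|v_1\|=1$. The vectors $v_0,v_1,Jv_1$ are supported in the window. By parity of their supports, $v_1$ is orthogonal to $v_0$ and $Jv_1$.

The squared modulus of the Fourier transform of $v_0$ is proportional to $\sin^{2g}\varphi$, and $J$ acts as multiplication by $2\cos\varphi$. Under this weight, the means of $\cos^2\varphi$ and $\cos^4\varphi$ are $1/(2g+2)$ and $3/((2g+2)(2g+4))$. Hence
$$\alpha^2=\frac2{g+1},\qquad\|Jv_1\|^2=\frac6{g+2}.$$
Put $e=2\alpha v_0-Jv_1$ and $S=ev_1^\top-v_1e^\top$. We have $e\perp v_1$, $e^\top v_0=\alpha$ and $\|e\|=\|Jv_1\|$. Therefore
$$S^\top=-S,\qquad\|S\|_2\le\frac1{20\Lambda},\qquad(J+S)v_0=0,\qquad(J+S)v_1=2\alpha v_0. \tag{3}$$

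By the assumption on $n_0$, each segment or axis contains $N_0=(m+1)^2$ disjoint windows. Let $S_j$ be the sum of their matrices $S$, acting in segment $j$ or along axis $j$. Set $G_j=E_j(L_j+2I)+S_j$. Define $n\times N_0$ matrices $V_0,\dots,V_m$, whose $k$th columns use the $k$th windows, as follows.

- On the line, a column of $V_0$ is the sum of the vectors $v_0$ over all segments. A column of $V_j$ is $-v_1/(2\alpha)$ in segment $j$.
- On the grid, a column of $V_0$ is $v_0\otimes\dots\otimes v_0$. For $V_j$, replace the $j$th factor by $-v_1/(2\alpha)$.

In both cases all columns are mutually orthogonal, with norms between $1$ and $\Lambda^C$. The columns of $E_jV_0$ are orthonormal, and they are orthogonal to those of $E_jV_i$ for $i\ge1$. By (3),
$$G_jV_j=-E_jV_0,\qquad G_jV_i=0\quad(0\le i\le m,\ i\ne j). \tag{4}$$

*Step 2: splitting the regularizer.* Let $\mathcal V$ be the span of all these columns. Write $d=\sum_{i=0}^mV_iu_i+d^\perp$ with $d^\perp\perp\mathcal V$, and put $\nu_j=\kappa_j-2\in[-2,2]$. Define
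$$R(d,\nu)=\gamma\sum_j\|(G_j+\nu_jE_j)d\|^2+\tfrac12\|d^\perp\|^2 .$$
Since $E_jS_j=S_j$ is skew-symmetric, $\langle E_jd,S_jd\rangle=0$. Consequently $Q(d,\kappa)=d^\top Wd+R(d,\nu)$, where the symmetric matrix $W$ is independent of $\kappa$:
$$d^\top Wd=\|d\|^2-\tfrac12\|d^\perp\|^2-\gamma\sum_j\Big(2\langle E_j(L_j+2I)d,S_jd\rangle+\|S_jd\|^2\Big).$$
By (3), the last term has absolute value at most $\|d\|^2/4$. Thus $\frac14I\preceq W\preceq\frac54I$.

From (4),
$$(G_j+\nu_jE_j)d=E_jV_0(\nu_ju_0-u_j)+\nu_j\sum_{i\ge1}E_jV_iu_i+(G_j+\nu_jE_j)d^\perp. \tag{5}$$
Projecting onto the columns of $E_jV_0$ gives $\|u_j-\nu_ju_0\|\le\|(G_j+\nu_jE_j)d\|+5\|d^\perp\|$. Put $h=\epsilon^{1/4}$ and $\Gamma d=(hu_0,u_1,\dots,u_m)$. Then $\|\Gamma\|_2\le1$ and
$$\|\Gamma d-(h,\nu)\otimes u_0\|^2\le\Lambda^CR(d,\nu). \tag{6}$$

*Step 3: elements of the polar ball.* Write $\bar y=(1,y)$. For each $(z,\delta)$ there are matrices $M_1,M_2$, with entries in $[-1,1]$, such that
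$$M_1\bar y=(\delta,z_1,z_2),\qquad M_2(\bar y\otimes\bar y)=(z_1z_2,\delta z_2,\delta z_1),\qquad z_i=z_i(y). \tag{7}$$
Let $\mathbf F$ be a fixed symmetric $9\times9$ matrix with $(p\otimes q)^\top\mathbf F(p\otimes q)=F(p,q)$. Expanding around $p\otimes q$, and using Lemma 1 and Young's inequality, gives
$$\zeta^\top\mathbf F\zeta\ge\tfrac\mu4\|\zeta\|^2-C\|\zeta-p\otimes q\|^2\quad\text{for all }\zeta,p,q .$$
Set $\Psi=(M_1\otimes M_2)\Gamma$. By (6),
$$(\Psi d)^\top\mathbf F\Psi d\ge\tfrac\mu4\|\Psi d\|^2-\Lambda^CR(d,\nu).$$
For $Z=W^{1/2}-\sigma\Psi^\top\mathbf F\Psi W^{-1/2}$ with $\sigma>0$, it follows that
$$\begin{aligned}\|Z^\top d\|^2&=d^\top Wd-2\sigma(\Psi d)^\top\mathbf F\Psi d+\sigma^2\|W^{-1/2}\Psi^\top\mathbf F\Psi d\|^2\\
&\le d^\top Wd+\sigma\Lambda^CR(d,\nu)+\big(\sigma^2\Lambda^C-\sigma\mu/2\big)\|\Psi d\|^2 .\end{aligned}$$
Take $\sigma=\Lambda^{-C'}$ for a sufficiently large absolute constant $C'$. Then $\|Z^\top d\|^2\le Q(d,\kappa)$ for every $d$ and every $\kappa\in[0,4]^m$.

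Since $\dim\mathcal V=(m+1)^3\le T$, there is a $T\times n$ matrix $O$ such that $O^\top O$ is the orthogonal projection onto $W^{1/2}\mathcal V$. We obtain $d^\top ZO^\top x\le\frac12(Q(d,\kappa)+\|x\|^2)$, and hence $\langle ZO^\top,Y\rangle\le\Omega(Y)$. Thus
$$\phi_{z,\delta}(Y)=1+\epsilon-\langle ZO^\top,Y\rangle$$
is nonnegative on $(1+\epsilon)\mathcal B$.

*Step 4: elements of the unit ball.* For $y\in[-1,1]^m$, choose
$$\nu=hy,\qquad u_0=\bar y\otimes\bar y,\qquad u_j=\nu_ju_0,\qquad d^\perp=0,\qquad x=OW^{1/2}d .$$
These choices do not depend on $(z,\delta)$. By (5), $R\le\Lambda^Ch^4$. The cost of this component is $\theta_y=d^\top Wd+R/2\in(0,\Lambda^C]$, so $Y_y=dx^\top/\theta_y$ lies in $\mathcal B$.

Moreover $\Gamma d=h\,\bar y\otimes\bar y\otimes\bar y$, so (7) gives $d^\top ZO^\top x=d^\top Wd-\sigma h^2f_\delta(z(y))$. Therefore
$$\frac{\theta_y}{\sigma h^2}\,\phi_{z,\delta}(Y_y)=f_\delta(z(y))+\frac{R/2+\epsilon\theta_y}{\sigma h^2}.$$
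The last term lies between $0$ and $\Lambda^C\sqrt\epsilon$. By Lemma 2, the left side has an exact factorization of size $r(\epsilon)+1$. ∎

**Proof of Theorem 1.** *Part 1.* Suppose $K_m$ has a factorization of size $r+1$ and error $\eta>0$, with $r\ge1$. We claim that
$$r\ge(m^C\eta)^{-(m-32)/24}. \tag{8}$$
We may assume $m^C\eta<1$, so that $\delta=(\eta/c_0)^{1/6}\le1$. Put $s=\lfloor(m-5)/4\rfloor\ge7$. Since $4s+5\le m$, the kernel of Theorem 2 is a restriction of $K_m$: take $y=(t,a,b,0,\dots,0)$ and let $(t',a',b')$ specify the affine map. Using $s\le7(s-6)$, we obtain
$$2r\ge r+1\ge\delta^6(Cs^4\delta)^{-s}\ge\big((Cs^4)^7\delta\big)^{-(s-6)} .$$
As $s-6\ge(m-32)/4$, this proves (8). By Proposition 2 we may take $r=r(\epsilon)$ and $\eta=\Lambda^C\sqrt\epsilon$, which proves part 1.

*Part 2.* The function $r(\epsilon)$ is monotone, so if it does not diverge it is bounded. Suppose it is bounded. Restrict Proposition 2 to the first two coordinates and to the maps $z(y)=y-w$, with $y,w\in[-1,1]^2$. We obtain factorizations of a fixed size whose errors tend to zero. By Lemma 3 their factors can be uniformly bounded. Tychonoff's theorem then gives bounded PSD factors with
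$$\langle A(w,\delta),B(y)\rangle=f_\delta(y-w)\quad\text{for all }y,w,\delta .$$

The pairs $(A(w,\delta),f_\delta(\cdot-w))$ span a finite-dimensional space. Hence the conditions
$$\langle A(w,\delta),UU^\top\rangle=f_\delta(y-w)\quad\text{for all }w,\delta$$
are equivalent to finitely many polynomial equations in $(y,U)$, and they have a solution $U$ for every $y$. The projection of a semialgebraic set has a semialgebraic section, and semialgebraic functions are smooth outside the zero set of a nonzero polynomial (see [8, Theorems 4 and 6]). We can therefore choose solutions $U(y)$ that are smooth near some interior point $w$.

For small $\delta$, the map $H(z)=\delta^{-3}A(w,\delta)^{1/2}U(w+\delta z)$ satisfies $\|H\|_F^2=f_1$ on $[-1,1]^2$. Its fourth derivatives are bounded by a constant times $\delta$. This contradicts Lemma 1. ∎

**Proof of Corollary 1.** Every real biquadratic form is represented by a linear combination of tensor products of real symmetric matrices. Choose $\mathbf F$ in this way. For complex $p,q$,
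$$\operatorname{tr}\big(\mathbf F(pp^*\otimes qq^*)\big)=\operatorname{tr}\big(\mathbf F(\operatorname{Re}(pp^*)\otimes\operatorname{Re}(qq^*))\big)\ge0,$$
since both real parts are PSD. With $M_1,M_2$ from (7), the matrix $G=(M_1\otimes M_2)^\top\mathbf F(M_1\otimes M_2)$ therefore has nonnegative expectation in every separable state. Also $\|G\|_2\le m^C$.

The affine function $\phi(\varrho)=\operatorname{tr}(G\varrho)+\epsilon\|G\|_2$ is thus nonnegative on $\mathcal K$. Let $\varrho_y$ be the product state obtained by normalizing $\bar y\otimes(\bar y\otimes\bar y)$. Then
$$\|\bar y\|^6\phi(\varrho_y)=f_\delta(z(y))+\epsilon\|G\|_2\|\bar y\|^6 .$$
By Lemma 2, a formulation of $\mathcal K$ of size $r$ gives a factorization of $K_m$ of size $r+1$ and error $m^C\epsilon$. The result follows from (8). ∎
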